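# Exact Detection of Unorganized Malicious Attacks at the Optimal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks on a recommender system can be modeled as sparse corruptions of a noisy, partially observed low-rank matrix. The recovery theorem of Pang, Gao, Tao and Zhou bounds the estimation error by the Frobenius norm of the noise, which identifies only very large attacks. We determine the smallest attack size at which every attacked rating can be identified, including the leading constant. A sequence of convex programs attains this threshold when a constant fraction of randomly located ratings receive adversarial values. No assumption on the singular values is needed if $\mu r(\mu r+\log n)\lesssim np$, where $n$ is the dimension, $r$ the rank, $\mu$ the incoherence and $p$ the sampling rate. This range of $\mu r$ is optimal up to a logarithmic factor. When the noise is small relative to the signal, we attain the same threshold up to $\mu r\asymp np/\log n$.

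## 1 Introduction

Recommender systems learn from ratings, so anyone who can submit a rating can try to influence them. Pang et al. [1] studied *unorganized malicious attacks*, in which many attackers act separately and share no strategy. They write the rating matrix as $M=X_0+Y_0+Z_0$, with low-rank preferences $X_0$, sparse attacks $Y_0$ and Gaussian noise $Z_0$. Detection means finding the support of $Y_0$.

Their main recovery guarantee [1, Theorems 1 and 2] concerns an incoherent $n\times n$ matrix with $\mu r\lesssim n/\log^2n$. At least a tenth of the entries are observed, and a small constant fraction are attacked. The guarantee states that $X_0$ and $Y_0$ are recovered within $\delta$, a bound on the Frobenius norm of the observed noise. For noise variance $\sigma^2$ we have $\delta\asymp\sigma n$. Such a bound identifies the support only if the attacks have size of order $\sigma n$.

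We show that size of order $\sigma\sqrt{\log n}$ suffices. If $N$ ratings are observed and $s$ of them are attacked, in expectation, the threshold is
$$
\sigma\big(\sqrt{2\log N}+\sqrt{2\log s}\big).
$$
It cannot be lowered even when $X_0$ is known. The attack fraction may be a constant independent of the rank, and the attack values may be chosen after seeing all the data. We also reduce the error in $X_0$ from order $\sigma n$ to order $\sigma\sqrt{n(r+\log n)}$ at constant sampling rates.

Our first algorithm achieves this for $\mu r$ up to order $\sqrt{np}$, with arbitrary singular values. We prove that exact detection at this threshold becomes impossible slightly beyond that range, even under all the incoherence assumptions of [1]. An additional hypothesis is therefore unavoidable there. Under a lower bound on the least nonzero singular value, our second algorithm covers the whole rank range of [1].

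Section 2 discusses related work and Section 3 gives the model. Sections 4 and 5 present the algorithms and their guarantees, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

Candès et al. [2] proved exact recovery for noiseless robust PCA. With Gaussian noise, the bounds of Zhou et al. [3] and Wong and Lee [4] have orders $\sigma n^2$ and $\sigma n^{3/2}$. Klopp et al. [5] obtained Frobenius bounds that grow with the number of corruptions.

The closest result is the entrywise bound of Chen, Fan, Ma and Yan [6]. Thresholding their residuals gives exact detection in their setting. They require independent symmetric attack signs, a lower bound on the singular values, and a sample size that grows with the condition number. Even for bounded rank, incoherence and condition number, their attack fraction is $O(1/\log n)$. Theorem 1 removes all four restrictions. The nonconvex methods of [7, 8] allow arbitrary signs, but their attack fractions are at most of order $1/(\mu r)$. Farias et al. [9] minimize an average detection cost under a parametric anomaly model.

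When $X_0$ is known, detection is variable selection in a Gaussian sequence, whose threshold is known [10]. Chen [11] found a computational barrier for robust PCA near rank $\sqrt n$. Our barrier near $\mu r=\sqrt{np}$ is statistical.

Several of our tools have earlier sources.

- Trimming under a spectral constraint comes from the regression method of Chen, Koehler, Moitra and Yau [12], where the design is known.
- Spectral control of sampling weights appears in [13, 14].
- Appendix B uses leave-one-out sequences [6, 15, 16] and a Neumann expansion of eigenvectors [17]. See [18] for a leave-one-out analysis of singular value thresholding.
- Appendix D uses symmetrization [19] and tangent-space estimates as in [20].

The main new step is a convex trimming constraint that works without an accurate estimate of the singular subspaces.

## 3 The Formulation

### 3.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{2,\infty}$ is the largest row norm. Row $i$ of $H$ is $H_i$, the entrywise product is $\circ$, and $J$ is the all-ones matrix.

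For nonnegative weights $w$, let $\|H\|_w^2=\sum w_{ij}H_{ij}^2$. A set $\mathcal E$ of entries has indicator matrix $1_{\mathcal E}$, and $\|H\|_{\mathcal E}=\|H\|_{1_{\mathcal E}}$. The leverage $\operatorname{lev}(X)$ is the largest diagonal entry of the projectors onto the column and row spaces of $X$.

We also use the factorization norms
$$
\|G\|_{\rm r}=\inf\{\|G_1\|_{2,\infty}\|G_2\|_F:G=G_1G_2^\top\},\qquad \|G\|_{\rm c}=\|G^\top\|_{\rm r}.
$$
We have $\|G\|_{\rm r}\le t$ exactly when some $\begin{pmatrix}P&G\\G^\top&Q\end{pmatrix}\succeq0$ has $\max_iP_{ii}\le t$ and $\operatorname{tr}Q\le t$. Taking tensor products of the rows of the factors gives $\|G\circ G'\|_*\le\|G\|_{\rm r}\|G'\|_{\rm c}$. Hence
$$
|\langle A,G\circ G'\rangle|\le\|A\|\,\|G\|_{\rm r}\|G'\|_{\rm c}.\tag{1}
$$
The letters $c,C$ denote positive absolute constants, and $\ell=\log n$.

### 3.2 Problem Formulation

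Let $X_0=U\Sigma V^\top\in[-R,R]^{n\times n}$ have rank $r$ and least nonzero singular value $\sigma_r$. Put $k=\mu r$ and $d=k/n$. The incoherence assumptions of [1] are
$$
\operatorname{lev}(X_0)\le d,\tag{2}
$$
$$
\|UV^\top\|_\infty\le\sqrt k/n.\tag{3}
$$

Each entry belongs to the observed set $\Omega$ independently with probability $p$. Each observed entry belongs to the attacked set $S$ independently with probability $q$. The clean set is $\Gamma=\Omega\setminus S$. On $\Omega$ we observe
$$
M=X_0+Y_0+Z_0.
$$
The entries of $Z_0$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $(\Omega,S)$. The matrix $Y_0$ has support $S$. Its signs and magnitudes may depend arbitrarily on $(X_0,Z_0,\Omega,S)$.

Let $N=pn^2$ and $s=qN$. For a fixed $\gamma\in(0,1)$, define
$$
h_0=\sigma\sqrt{2\log N},\qquad \epsilon_*=h_0+\sigma\sqrt{2\log\max(s,1)},\qquad h=(1+\gamma)h_0.
$$
We call $Y_0$ *admissible* if all its entries on $S$ have magnitude at least $(1+3\gamma)\epsilon_*$. Finally, put
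$$
\xi=\sqrt{\frac{k(k+\ell)}{np}},\qquad \omega=\sqrt{\frac{k\ell}{np}}.
$$

## 4 The Proposed Approach

Both algorithms alternate between removing suspicious ratings and refitting. A *filter* is a matrix $a$ supported on $\Omega$ with entries in $[0,1]$. Given an estimate $X$ and a set $\mathcal A$ of filters, we choose
$$
a\in\arg\max_{a\in\mathcal A}\ \sum_{ij\in\Omega}a_{ij}\big((M-X)_{ij}^2-h^2\big).\tag{4}
$$
An unconstrained filter could remove exactly the clean ratings that reveal an error in $X$. The set $\mathcal A$ is designed to prevent this.

Fix a small absolute constant $\theta$. For an error scale $F$, let $\mathcal A(X,F)$ consist of the filters with the following properties.

1. For some $\beta\in[0,\theta]$, we have $\|a/p-\beta J\|\le\theta/d$.
2. There are $\Lambda\succeq0$ and $t_1,\dots,t_n\ge0$ with $\operatorname{tr}\Lambda+d\sum_it_i\le\theta F^2$ such that
$$
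p^{-1}X\operatorname{diag}(a_i)X^\top\preceq\theta XX^\top+\Lambda+t_iI\quad\text{for all }i.\tag{5}
$$
3. Property 2 also holds for $(a^\top,X^\top)$.

Let $\mathcal K(X,F)$ be the symmetric convex set of matrices $L_1X+XL_2^\top+G$ with
$$
\begin{gathered}
\|L_j\|\le1,\qquad\|L_j\|_{2,\infty}\le6\sqrt d\qquad(j=1,2),\\
\|L_1X\|_F,\ \|XL_2^\top\|_F,\ \|G\|_F\le F,\qquad \|G\|_{\rm r},\ \|G\|_{\rm c}\le6\sqrt d\,F.
\end{gathered}
$$
Set $\lambda=C_0\sigma\xi/d$ for a large absolute constant $C_0$.

**Algorithm 1.** Start with $X=0$ and $F=5n(R+h)$. While $F>\sigma/n$, do the following.

1. Among matrices $0\preceq\Pi\preceq I$ with diagonal at most $5d$, choose $\Pi_1$ minimizing $\|(I-\Pi)X\|_F$ and $\Pi_2$ minimizing $\|X(I-\Pi)\|_F$. Let $P_j$ be the spectral projector of $\Pi_j$ for $[1/2,1]$. Put $X'=P_1XP_2$.
2. Solve (4) at $X'$ over $\mathcal A(X',F)$.
3. Replace $X$ by a minimizer of $\frac12\|M-X\|_{1_\Omega-a}^2+\lambda p\|X\|_*$ over $X'+\mathcal K(X',F)$. Halve $F$.

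For larger ranks we start from the program of [1], with its two additional penalty coefficients set to zero:
$$
\min\ \|X\|_*+\tau\|Y\|_1\quad\text{subject to}\quad\|M-X-Y\|_\Omega\le2\sigma n\sqrt p.\tag{6}
$$
Here $\tau=c_0/\sqrt{np\ell}$ for a small absolute constant $c_0$. The tangent space of a matrix with singular vectors $U,V$ is $\{UG_1^\top+G_2V^\top\}$.

**Algorithm 2.** Let $X$ be a best rank-$r$ approximation to the $X$-part of a solution of (6). Repeat the following $\lceil3\log_2n\rceil$ times.

1. Let $T'$ be the tangent space of $X$. Solve (4) at $X$ over the filters satisfying $\|H\|_a^2\le\theta p\|H\|_F^2$ for all $H\in T'$.
2. Minimize $\|M-G\|_{1_\Omega-a}$ over $G\in T'$. Replace $X$ by a best rank-$r$ approximation of $G$.

Each algorithm returns its last iterate $\widehat X$, together with
$$
\widehat S=\{ij\in\Omega:|M_{ij}-\widehat X_{ij}|>h\},\qquad\widehat Y=1_{\widehat S}\circ(M-\widehat X).
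$$
Neither algorithm needs to know $q$. Algorithm 1 takes $O(\log(n(1+R/\sigma)))$ rounds. Every step is a spectral decomposition or a semidefinite program of polynomial size, and we analyze exact solutions of these steps.

## 5 Theoretical Analysis

Two lemmas describe the filter. Let the *borderline set* $B$ be $\{ij\in\Omega:|(Z_0)_{ij}|>h_0/4\}$, enlarged by $S$ if $s<\sqrt N$. Entries belong to $B$ independently, with a common probability $p\nu$, where $\nu\le2N^{-1/16}$.

**Lemma 1.** *With probability at least $1-2N^{-\gamma^2}$, the following holds for every admissible $Y_0$ and every $X^\circ$ with $\|X^\circ-X_0\|_\infty\le\gamma h_0/4$. The residual $\rho=M-X^\circ$ satisfies $|\rho_{ij}|>h$ on $S$ and $|\rho_{ij}|<h$ on $\Gamma$. The margin*
$$
m_{ij}=\frac{\big||\rho_{ij}|-h\big|}{\max(|\rho_{ij}|,h)}
$$
*is at least $\gamma/8$ on $\Omega$ and at least $1/6$ on $\Omega\setminus B$.*

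**Lemma 2.** *In the setting of Lemma 1, suppose that $1_S\in\mathcal A$ and that $a$ solves (4) at $X$. Put $u=6(a+1_S)+(8/\gamma)1_B$. Then, for every $H$,*
$$
|\langle(a-1_S)\circ\rho,H\rangle|\le\sqrt6\,\|X-X^\circ\|_u\|H\|_u.
$$

Our main result uses neither (3) nor any condition on $\sigma_r$.

**Theorem 1.** *There are absolute constants $q_0,c,C>0$ with the following property. Assume (2), $q\le q_0$, $\xi\le c\gamma$ and $n\ge n_0(\gamma)$. With probability at least $1-2N^{-\gamma^2}-Cn^{-10}$, simultaneously for all admissible $Y_0$, Algorithm 1 returns $\widehat S=S$ and*
$$
\|\widehat X-X_0\|_\infty\le C\sigma\xi,\qquad
\|\widehat X-X_0\|_F\le C\sigma\sqrt{\frac{n(r+\ell)}p},\qquad
\|\widehat Y-Y_0\|_F\le C\sigma\sqrt{s+\ell}.
$$

In particular, every malicious user is found and no honest user is accused.

**Theorem 2.** *Assume (2), (3), $q\le q_0$, $\omega\le c\gamma$ and $n\ge n_0(\gamma)$. Assume also that*
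$$
\sigma_r\ge C_2\gamma^{-1}\sigma n^{3/2}\sqrt{k/p}\tag{7}
$$
*for a large absolute constant $C_2$. With the probability in Theorem 1, simultaneously for all admissible $Y_0$, Algorithm 2 returns $\widehat S=S$ and*
$$
\|\widehat X-X_0\|_\infty\le C\sigma\omega,\qquad
\|\widehat X-X_0\|_F\le C\sigma\sqrt{nr/p},\qquad
\|\widehat Y-Y_0\|_F\le C\sigma\sqrt{s+\ell}.
$$

For constant $p$, Theorem 2 allows $\mu r\asymp n/\log n$. The next result applies to all detectors, whatever their running time.

**Theorem 3.** *Let $0<q\le1/2$.*

*(a) Suppose that $s\to\infty$ and every attack equals $(1-\gamma)\epsilon_*$. Even if $X_0$ is known, every detector has $\Pr(\widehat S=S)\to0$.*

*(b) Suppose that $np\ge C$, $\sqrt{np}\le k\le np$ and*
$$
0<\epsilon\le c\sigma\big(k^2/(np)\big)^{1/3}.
$$
*Let the attacks be $\pm\epsilon$ with independent fair signs. For every detector there is a rank-two $X_0$ satisfying (2), (3) and $\|X_0\|_\infty\le\epsilon$ for which $\Pr(\widehat S\ne S)\ge q/100$.*

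Part (a) is the known sequence-model bound [10], and it shows that the leading constant of $\epsilon_*$ is optimal. Part (b) shows that, for constant $q$, attacks of size $4\epsilon_*$ cannot be reliably identified once $k\ge C\sqrt{np}\,\ell^{3/4}$. Thus the range of $k$ in Theorem 1 is optimal up to a factor $\ell^{3/4}$ when $np\ge\ell^2$. It also follows that (7) cannot simply be deleted from Theorem 2.

## 6 Conclusion

For $\mu r$ up to order $\sqrt{np}$, attacks can be identified at the same threshold as if the true preferences were known. This holds for a constant fraction of attacks with adversarial values. We do not claim that (7) or the constant $q_0$ is optimal. Our algorithms are also more expensive than that of [1], and we have not tested them experimentally.

# Supplementary Material (Appendix)

## A Preliminaries

Each of the following standard bounds fails with probability at most $n^{-20}$. We use them $O(n^3)$ times in total.

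- **Bernstein's inequality [21].** Let $G_j$ be independent centered matrices with dimensions at most $n^2$ and $\|G_j\|\le b$. Suppose that $\sum\mathbb EG_jG_j^\top$ and $\sum\mathbb EG_j^\top G_j$ have norm at most $v$. Then $\|\sum G_j\|\le C(\sqrt{v\ell}+b\ell)$. This also holds in expectation.
- **Independent entries [22].** Suppose an $n\times n$ matrix has independent centered entries, all bounded by $1$ or all Gaussian with variance at most $1$. If its row and column variance sums are at most $v$, its norm is at most $C(\sqrt v+\sqrt\ell)$.
- **Talagrand's inequality [23].** Let $\Delta$ be a supremum of absolute values of sums of centered functions of independent variables. If the summands are bounded by $b$ and each sum has variance at most $v$, then $\Delta\le2\mathbb E\Delta+C(\sqrt{v\ell}+b\ell)$.
- **Gaussian concentration.** For a fixed matrix $G$ and a standard Gaussian vector $g$, we have $\|Gg\|\le\|G\|_F+C\sqrt\ell\,\|G\|$.

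The constants $\theta,c_0,C_0$ are fixed first, and $q_0,c,C_2$ afterwards. Define
$$
A_\Gamma=1_\Gamma/p-(1-q)J,\qquad A_S=1_S/p-qJ,\qquad A_B=1_B/p-\nu J.
$$

**Proof of Lemma 1.** Use $\Pr(|\mathcal N(0,1)|>t)\le e^{-t^2/2}$ and a union bound. Outside an event of probability $2N^{-\gamma^2}$,
$$
\max_\Omega|Z_0|\le(1+\gamma/2)h_0,\qquad\max_S|Z_0|\le\epsilon_*-h_0+\gamma h_0.
$$
Hence $|\rho|\le h-\gamma h_0/4$ on $\Gamma$ and $|\rho|\ge h+3\gamma h_0/4$ on $S$. Both inequalities give $m\ge\gamma/8$.

On $\Gamma\setminus B$ we have $|\rho|\le h/2$. If $S\setminus B$ is nonempty, then $s\ge\sqrt N$ and $\epsilon_*\ge1.7h_0$. On that set $|\rho|\ge1.7h-h_0/2\ge1.2h$. Thus $m\ge1/6$ outside $B$. ∎

**Proof of Lemma 2.** Put $D=X-X^\circ$, and entrywise put $b=|a-1_S|$ and $g=\max(|\rho|,h)$. Comparing $a$ with $1_S$ in (4) gives
$$
\sum_Sb\big((\rho-D)^2-h^2\big)+\sum_\Gamma b\big(h^2-(\rho-D)^2\big)\le0.
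$$
Each bracket is at least $mg^2-2g|D|-D^2\ge mg^2/2-3D^2/m$. Therefore $\sum bmg^2\le6\sum bD^2/m$. Lemma 1 gives $b/m\le u$, so
$$
\sum bg|H|\le\Big(\sum bmg^2\Big)^{1/2}\Big(\sum bH^2/m\Big)^{1/2}\le\sqrt6\,\|D\|_u\|H\|_u.\qquad∎
$$

## B The Oracle Estimator

We will show that Algorithm 1 converges to an estimator computed from the clean ratings alone. This section establishes the properties of that estimator.

**Lemma 3.** *Assume (2), $q\le1/2$ and $\xi\le c$. With probability at least $1-Cn^{-10}$ there is a matrix $X^\circ$, not depending on the attack values, with the following properties.*

*(a) $1_\Gamma\circ(M-X^\circ)\in\lambda p\,\partial\|X^\circ\|_*$.*

*(b) $\operatorname{rank}X^\circ\le r$, $\operatorname{lev}(X^\circ)\le5d$, $\|X^\circ-X_0\|\le C\lambda$ and $\|X^\circ-X_0\|_\infty\le C\lambda d$.*

*(c) Each $A'\in\{A_\Gamma,A_S,A_B\}$ has $\|A'\|\le C\xi/d$. Moreover,*
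$$
|\langle A',H\circ H\rangle|\le C\xi\|H\|_F^2
$$
*whenever the rows of $H$ lie in the row space of $X^\circ$, or its columns lie in the column space of $X^\circ$.*

**Proof.** Rescale so that $\lambda=1-q$. Put
$$
A=\frac{A_\Gamma}{1-q},\qquad\Xi=\frac{1_\Gamma\circ Z_0}{p(1-q)}.
$$
Replace each $n\times n$ matrix $G$ by its symmetric dilation $\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. Singular value thresholding then becomes the spectral function $f(x)=\operatorname{sgn}(x)(|x|-1)_+$. Property (a) for $X^\circ=X_0+H$ is equivalent to
$$
H=f(X_0+\Xi-A\circ H)-X_0.\tag{8}
$$

*Step 1: a factorization.* Let $O=\operatorname{diag}(U,V)$ and $Q=I-OO^\top$. For symmetric $E$ with $\|E\|\le1/8$, define
$$
\Phi=\Phi(E)=[\,O,\ 4QEO,\ (4QE)^2O,\ \dots\,].
$$
Then $\|\Phi\|\le2$ and $\Phi=[O,4QE\Phi]$.

If $(X_0+E)\psi=y\psi$ with $|y|\ge1$, then $Q\psi=QE\psi/y$. Hence $\psi=\sum_{j\ge0}(QE/y)^jOO^\top\psi$. An orthonormal eigenbasis for all such eigenvalues therefore has the form
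$$
\Psi_E=\Phi L,\qquad\|L\|^2\le\textstyle\sum_{j\ge0}16^{-j}=16/15.\tag{9}
$$

Put $f_j(x)=f(x)/x^j$, with value zero on $[-1,1]$. The same expansion gives
$$
H:=f(X_0+E)-X_0=\Phi W\Phi^\top,\qquad\|W\|\le C.\tag{10}
$$
Here the $(j,l)$ block of $W$ is $4^{-j-l}O^\top f_{j+l}(X_0+E)O$, with $O^\top X_0O$ subtracted from block $(0,0)$. The norm bound follows from $|f(x)-x|\le1$ and from $|f_j|\le1$ for $j\ge1$.

Let primes denote the same objects for another matrix $E'$, and put $z=\|(E-E')\Phi'\|_F$. The recursion for $\Phi$ gives
$$
\|\Phi-\Phi'\|_F\le8z,\qquad\|(E-E')\Phi\|_F\le3z.\tag{11}
$$
The function $f_j$ is $(j+1)$-Lipschitz. Express $f_j(X_0+E)-f_j(X_0+E')$ in the two eigenbases. Each entry is the corresponding entry of $E-E'$ times a divided difference of $f_j$, and it vanishes if both eigenvalues lie in $(-1,1)$. The Frobenius norm of this difference is therefore at most
$$
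(j+1)\big(\|(E-E')\Psi_E\|_F+\|(E-E')\Psi_{E'}\|_F\big)\le C(j+1)z.
$$
Summing over blocks gives $\|W-W'\|_F\le Cz$. Consequently,
$$
H-H'=G_1\Phi'^\top+\Phi G_2^\top,\qquad\|G_1\|_F+\|G_2\|_F\le Cz,\tag{12}
$$
where $G_1=\Phi W-\Phi'W'$ and $G_2=(\Phi-\Phi')W$.

*Step 2: concentration.* Starting from $H_{-1}=0$, define
$$
E_t=\Xi-A\circ H_{t-1},\qquad H_t=f(X_0+E_t)-X_0,\qquad\Phi_t=\Phi(E_t).
$$
Set $\Phi_t=0$ if $\|E_t\|>1/8$. A superscript $i$ denotes the same sequences with row and column $i$ of $A$ and $\Xi$ set to zero. The family $\mathcal F_i=\{\Phi_t^i:0\le t\le n\}$ is independent of row $i$ of $(\Omega,S,Z_0)$.

Put $[\Psi]=\max(\|\Psi\|,\|\Psi\|_{2,\infty}/\sqrt d)$ and $\eta=C/C_0$. With the required probability, for all $i$, all $\Psi,\Psi'\in\mathcal F_i$ and all three choices of $A'$,
$$
\begin{aligned}
\|A'\|&\le C\xi/d,&\qquad\|\Psi^\top\operatorname{diag}(A_i')\Psi'\|&\le C\xi[\Psi][\Psi'],\\
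\|\Xi\|&\le\eta,&\|\Xi_i\Psi\|&\le\eta\sqrt d\,[\Psi].
\end{aligned}\tag{13}
$$
Indeed, all rows and columns of $\Omega$ have at most $2np$ entries. The two left bounds then follow from [22] and $\sqrt{n/p}\le\xi/d$.

The upper right bound is Bernstein's inequality, applied conditionally on $\mathcal F_i$ and on the row spaces of $\Psi,\Psi'$, which have dimension at most $2n$. After normalization its parameters satisfy $b,v\le Cd/p$, and $d\ell/p\le\xi^2$.

It follows that $\operatorname{diag}((1_\Gamma)_i)\Psi$ has operator norm at most $C\sqrt p\,[\Psi]$. Its Frobenius norm is at most $\sqrt{2pk}\,[\Psi]$. Gaussian concentration gives $\|\Xi_i\Psi\|\le C\sigma\sqrt{(k+\ell)/p}\,[\Psi]$, which is the last bound.

For $b\ge1$, call $\Psi$ *$b$-regular* if $\|\Psi\|\le2$, $\|\Psi\|_{2,\infty}\le b\sqrt d$, and its Frobenius distance to each $\mathcal F_i$ is at most $b\sqrt d$. If $\Psi$ is $b$-regular and $\Psi'$ is $b'$-regular, then
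$$
\|\Psi^\top\operatorname{diag}(A_i')\Psi'\|\le C\xi bb'\quad\text{for all }i.\tag{14}
$$
To see this, note that $(A'_{ij})^2\le(A'_{ij}+2)/p$. By (13), every $\widetilde\Psi\in\mathcal F_i$ satisfies $\|\operatorname{diag}(A_i')\widetilde\Psi\|\le C[\widetilde\Psi]/\sqrt p$. Replacing $\Psi,\Psi'$ by their nearest members of $\mathcal F_i$ thus changes the product by at most $Cbb'(\sqrt{d/p}+d/p)\le C\xi bb'$.

If $\Phi,\Phi'$ in Step 1 are $2$-regular and $\Psi$ is $b$-regular, then
$$
\|(A\circ(H-H'))\Psi\|_F\le C\xi b\,\|(E-E')\Phi'\|_F.\tag{15}
$$
For the first term of (12), row $j$ of the product is $(G_1)_j\Phi'^\top\operatorname{diag}(A_j)\Psi$, so (14) applies. For the second term, its inner product with a test matrix $G$ is $\langle A,(\Phi G_2^\top)\circ(G\Psi^\top)\rangle$, so (1) applies.

*Step 3: induction.* Let
$$
x_t=\|\Phi_t\|_{2,\infty}/\sqrt d,\qquad y_t=\max_i\|(E_t-E_t^i)\Phi_t^i\|_F/\sqrt d.
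$$
We claim that, for $t\le n$, all $E_t,E_t^i$ have norm at most $1/8$, that $x_t\le3/2$, and that $y_t\le1/32$. By (11), these bounds make $\Phi_t$ and all $\Phi_t^i$ $2$-regular.

Assume the claim at $t-1$. For $t=0$, the terms involving $H_{-1}$ below vanish. The Schur product inequality
$$
\|A\circ(G_1G_2^\top)\|\le\|A\|\|G_1\|_{2,\infty}\|G_2\|_{2,\infty}
$$
and (10) give $\|E_t\|,\|E_t^i\|\le\eta+C\xi\le1/8$. By (11), every $\Phi_t^i$ is then $b$-regular with $b=1+x_t+16y_t$. We have
$$
E_t-E_t^i=e_ig^\top+ge_i^\top-A\circ(H_{t-1}-H_{t-1}^i),\qquad g^\top=\Xi_i-(H_{t-1}^i)_i\operatorname{diag}(A_i).
$$
Equations (10) and (13) give $\|g\|\le\eta+C\xi$ and $\|g^\top\Phi_t^i\|\le C(\eta+\xi)b\sqrt d$. Together with (15), this yields
$$
y_t\le C(\eta+\xi)(1+x_t+16y_t).
$$
Row $i$ of $E_t^i$ vanishes, so $e_i^\top QE_t^i=-O_iO^\top E_t^i$. The recursion for $\Phi_t^i$ and (11) therefore give
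$$
x_t\le1+8(\eta+C\xi)+8y_t.
$$
For small $\eta$ and $\xi$, these two inequalities prove the claim.

*Step 4: the limit.* Put $z_t=\|(E_{t+1}-E_t)\Phi_t\|_F$, so that $z_0\le\sqrt n$. As long as the $\Phi_t$ remain $2$-regular, we have $\|E_{t+1}\|\le1/8$, and (15) gives $z_t\le z_{t-1}/2$. For $t\ge n$, (11) then gives
$$
\|\Phi_{t+1}-\Phi_n\|_F\le16\sqrt n\,2^{-n}\le\sqrt d/2.
$$
Thus $2$-regularity persists for all $t$. By (12), $H_t$ converges to a solution of (8), and the limiting $\Phi$ is $2$-regular.

This proves (a). Weyl's inequality gives the rank bound, and (9) and (10) give the rest of (b). Finally, (9) and (14) give $\|\Psi_E^\top\operatorname{diag}(A_i')\Psi_E\|\le C\xi$. Applying this to each row or each column of $H$ proves (c). ∎

## C Detection Guarantee: Proof of Theorem 1

Work on the events of Lemmas 1 and 3, and let $X^\circ$ be the oracle estimator. For large $n$ we have $\|X^\circ-X_0\|_\infty\le C\sigma\xi\le\gamma h_0/8$, so Lemmas 1 and 2 apply to it. We prove that every round preserves the inequality
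$$
\|X-X^\circ\|_F\le F/5,\tag{16}
$$
which holds initially.

*Step 1: the matrix $X'$ is close and incoherent.* Let $P$ and $Q$ be the column and row projectors of $X^\circ$. They are feasible for the programs defining $\Pi_1$ and $\Pi_2$. Hence
$$
\|(I-P_1)X\|_F\le2\|(I-\Pi_1)X\|_F\le2F/5,
$$
and likewise on the right. Also $P_j\preceq2\Pi_j$. With $D=X'-X^\circ$, we obtain
$$
\|D\|_F\le F,\qquad\operatorname{lev}(X')\le10d.
$$
For every matrix $L$, the two expressions $LD$ and $LX'-LX^\circ$ now give
$$
\|LD\|_{\rm r}\le\|L\|_{2,\infty}F,\qquad
\|LD\|_{\rm c}\le C\sqrt d\,\big(\|LX'\|_F+\|LD\|_F\big).\tag{17}
$$
The transposed bounds hold as well. Write $\mathcal A=\mathcal A(X',F)$ and $\mathcal K=\mathcal K(X',F)$.

*Step 2: the oracle estimator is feasible.* Let $P',Q'$ be the column and row projectors of $X'$. Take $L_1=P-P'$, $L_2=Q-Q'$ and $G=D-PD-DQ$. Then $L_1X'=-(I-P)D$ and $X'L_2^\top=-D(I-Q)$, so
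$$
-D=L_1X'+X'L_2^\top+G.
$$
Moreover,
$$
G=(I-P)D(I-Q)-PDQ=P'D(I-Q)-PD=(I-P)DQ'-DQ.
$$
These three expressions bound $\|G\|_F$, $\|G\|_{\rm r}$ and $\|G\|_{\rm c}$ respectively. Since $\sqrt5+\sqrt{10}<6$, we conclude that $-D\in\mathcal K$.

*Step 3: the true filter is feasible.* By Lemma 3(c), $1_S$ has property 1 with $\beta=q$. For property 2, take $\Lambda=\theta DD^\top/2$, and let $t_i$ be the least nonnegative number satisfying (5) at $X'$.

Form a matrix $L$ as follows. If $t_i>0$, row $i$ is a unit vector at which the quadratic forms in (5) are equal. Otherwise row $i$ is zero. With $x=\|LX'\|_F$ and $y=\|LD\|_F$, we have
$$
\sum_it_i=p^{-1}\|LX'\|_S^2-\theta x^2-\theta y^2/2.
$$
Lemma 3(c), (1) and (17) give
$$
p^{-1}\|LX^\circ\|_S^2\le(q+C\xi)(x+y)^2,\qquad
p^{-1}\|LD\|_S^2\le qy^2+\frac{C\xi F}{\sqrt d}(x+y).
$$
Since $q$ and $\xi$ are small compared with $\theta$,
$$
\sum_it_i\le-\frac\theta8(x+y)^2+\frac{C\xi F}{\sqrt d}(x+y)\le\frac{C\xi^2F^2}{\theta d}\le\frac{\theta F^2}{2d}.
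$$
Also $\operatorname{tr}\Lambda\le\theta F^2/2$. Property 3 follows by transposition, so $1_S\in\mathcal A$.

*Step 4: weighted norms on $\mathcal K$.* Let $K=L_1X'+X'L_2^\top+G\in\mathcal K$ and $a\in\mathcal A$. Applying (5) to the rows of $L_1$ gives
$$
p^{-1}\|L_1X'\|_a^2\le\theta F^2+\operatorname{tr}\Lambda+36d\sum_it_i\le37\theta F^2.
$$
The same bound holds for $X'L_2^\top$. It holds for $G$ by property 1 and (1). Therefore
$$
\|K\|_a^2\le333\,\theta pF^2.\tag{18}
$$

Next write
$$
K=L_1X^\circ+X^\circ L_2^\top+\widetilde G,\qquad\widetilde G=G+L_1D+DL_2^\top.
$$
The first two terms have Frobenius norm at most $2F$. By (17), each of
$$
\|L_1X^\circ\|_{\rm c},\quad\|X^\circ L_2^\top\|_{\rm r},\quad\|\widetilde G\|_{\rm r},\quad\|\widetilde G\|_{\rm c}
$$
is at most $C\sqrt dF$. Expand $K\circ K$. Lemma 3(c) controls the squares of the first two terms, and (1) controls every other product. Hence
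$$
|\langle A',K\circ K\rangle|\le C\xi F^2\qquad\text{for }A'\in\{A_\Gamma,A_S,A_B\}.
$$
Both $\xi$ and $\nu$ are small compared with $\theta\gamma$. Combining this bound with (18), applied to $a$ and to $1_S$, gives
$$
\|K\|_u^2\le C\theta pF^2,\qquad
\|K\|_{1_\Omega-a}^2\ge p\|K\|_F^2-C\theta pF^2.\tag{19}
$$
Here $u$ is the weight in Lemma 2, and $C$ does not depend on $\theta$.

*Step 5: contraction.* Write the new iterate as $X^\circ+H$. By Step 2, $H\in2\mathcal K$. Comparing the objective values at the new iterate and at $X^\circ$, and using Lemma 3(a), gives
$$
\tfrac12\|H\|_{1_\Omega-a}^2\le\langle(1_\Omega-a-1_\Gamma)\circ\rho,H\rangle=\langle(1_S-a)\circ\rho,H\rangle.
$$
By Lemma 2 and (19), the right side is at most $C\theta pF^2$. The second part of (19) then gives $\|H\|_F^2\le C\theta F^2\le F^2/100$. Thus (16) holds with $F/2$ in place of $F$.

At termination, $\|\widehat X-X^\circ\|_F\le\sigma/n$. Lemma 3(b) gives both bounds for $\widehat X$, because
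$$
\sqrt r\,\lambda\le C\sigma\sqrt{n(r+\ell)/p}.
$$
Lemma 1, applied to $\widehat X$, gives $\widehat S=S$. Finally,
$$
\widehat Y-Y_0=1_S\circ(Z_0+X_0-\widehat X).
$$
The bound for $\widehat Y$ follows from $|S|\le C(s+\ell)$ and Gaussian concentration. ∎

## D Larger Ranks: Proof of Theorem 2

Let $\mathcal P$ be the projector onto the tangent space $T$ of $X_0$. By (2), $\|\mathcal P(e_ie_j^\top)\|_F^2\le2d$. Hence
$$
\|\mathcal PH\|_\infty\le\sqrt{2d}\,\|\mathcal PH\|_F,\qquad\|\mathcal PH\|_F\le\sqrt{2d}\,\|H\|_1.\tag{20}
$$
We may assume that $|\Omega|\le2pn^2$ and $\|Z_0\|_\Omega\le2\sigma n\sqrt p$.

**Lemma 4.** *Under the assumptions of Theorem 2, with probability at least $1-Cn^{-10}$ and for all $Y_0$, every solution of (6) satisfies $\|X-X_0\|_F\le C\sigma n^{3/2}\sqrt k$.*

**Proof.** Define the norm $\phi(H)=\tau p\|H\|_1+\|\mathcal P^\perp H\|_*$. Put $\chi=1_\Gamma-1_S$ and
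$$
\Delta=\sup_{\phi(H)\le1}\tau\Big|\sum(\chi_{ij}-\mathbb E\chi_{ij})|H_{ij}|\Big|.
$$
Let $G$ have independent random signs on $\Omega$ and zeros elsewhere. Symmetrization and contraction [19], followed by Bernstein's inequality, give
$$
\mathbb E\Delta\le4\tau\,\mathbb E\sup_{\phi(H)\le1}|\langle G,H\rangle|
\le\frac4p\,\mathbb E\|\mathcal PG\|_\infty+4\tau\,\mathbb E\|G\|\le C(\omega+c_0).
$$
By (20), Talagrand's inequality applies with $b\le C(d/p+\tau)$ and $v\le C(d/p+\tau^2p)$. Thus $\Delta\le1/4$ with the required probability.

Let $(X,Y)$ solve (6), and put $H=X-X_0$. The pair $(X_0,Y_0)$ is also feasible. On $\Omega$ we therefore have $Y=Y_0-H+Z'$, where $\|Z'\|_1\le C\sigma pn^2$. Optimality and the subgradient inequality for the nuclear norm give
$$
\|\mathcal P^\perp H\|_*+\langle UV^\top,H\rangle+\tau\sum\chi_{ij}|H_{ij}|\le\tau\|Z'\|_1.
$$
By (3), $\|UV^\top\|_\infty\le\tau p\,\omega/c_0\le\tau p/8$. Since $\mathbb E\chi_{ij}=p(1-2q)$, the left side is at least $\phi(H)/2$. Finally, (20) gives
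$$
\|H\|_F\le\Big(\frac{\sqrt{2d}}{\tau p}+1\Big)\phi(H)\le C\sigma n^2\sqrt d.\qquad∎
$$

We now prove the theorem. Bernstein's inequality gives
$$
|\langle A',H\circ H\rangle|\le C\omega\|H\|_F^2\qquad\big(H\in T,\ A'\in\{A_\Gamma,A_S,A_B\}\big).\tag{21}
$$
In this section, let $X^\circ$ minimize $\|M-X\|_\Gamma$ over $T$, and put $\rho=M-X^\circ$. Given $\Gamma$, the error $X^\circ-X_0$ is centered Gaussian with covariance at most $(2\sigma^2/p)\mathcal P$. With the required probability,
$$
o:=\|X^\circ-X_0\|_F\le C\sigma\sqrt{nr/p},\qquad\|X^\circ-X_0\|_\infty\le C\sigma\omega.
$$
Thus Lemmas 1 and 2 apply. Also $\mathcal P(1_\Gamma\circ\rho)=0$ and $\|\rho\|_\Gamma\le2\sigma n\sqrt p$.

For the current iterate put $x=\|X-X^\circ\|_F$. By Lemma 4, initially $x\le\bar x:=C_1\sigma n^{3/2}\sqrt k$ for an absolute constant $C_1$. Assume this bound, and put $y=x+o$ and $\zeta=y/\sigma_r$. By (7), $\zeta\le C\gamma\sqrt p/C_2$.

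The column and row projectors of $X$ and $X_0$ differ by at most $\zeta$ in operator norm. If $\mathcal P'$ projects onto $T'$, it follows that
$$
\|\mathcal P'-\mathcal P\|\le2\zeta,\qquad\|\mathcal P'^\perp X_0\|_F\le\zeta y,\qquad\|\mathcal P^\perp X\|_F\le\zeta y.\tag{22}
$$
For the middle bound, let $P',Q'$ be the projectors of $X$ and write $\mathcal P'^\perp X_0=(I-P')UU^\top(X_0-X)(I-Q')$. The last bound follows by exchanging the two matrices.

Every $H\in T'$ has $\|\mathcal P^\perp H\|_F\le2\zeta\|H\|_F$. For large $C_2$, (21) therefore shows that $1_S$ is a feasible filter and that
$$
\|H\|_u^2\le C\theta p\|H\|_F^2,\qquad
\tfrac p2\|H\|_F^2\le\|H\|_{1_\Omega-a}^2\le2p\|H\|_F^2\qquad(H\in T').
$$

Put $K=\mathcal P'^\perp X^\circ$, so that $\|K\|_F\le3\zeta y$. Let $G$ be the least-squares fit in the algorithm, and put $H=G-\mathcal P'X^\circ$. The normal equations give
$$
\|H\|_{1_\Omega-a}^2=\langle(1_\Omega-a)\circ K,H\rangle+\langle1_\Gamma\circ\rho,\mathcal P^\perp H\rangle+\langle(1_S-a)\circ\rho,H\rangle.
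$$
The first two terms together are at most $C\zeta\sqrt p\,(y+\sigma n)\|H\|_F$. For the third we use Lemma 2. Since $X-X^\circ=\mathcal P'(X-X^\circ)-K$,
$$
\|X-X^\circ\|_u\le C\sqrt{\theta p}\,x+C\zeta y/\sqrt\gamma.
$$
It follows that
$$
\|G-X^\circ\|_F\le C\theta x+\frac{Cy(y+\sigma n)}{\sigma_r\sqrt{\gamma p}}.
$$

In the singular bases of $X_0$, the lower right block of $X^\circ$ is zero. Replacing it by $X^\circ_{21}(X^\circ_{11})^{-1}X^\circ_{12}$ produces a rank-$r$ matrix within $2o^2/\sigma_r$ of $X^\circ$. The next error $x^+$ is therefore at most $2\|G-X^\circ\|_F+2o^2/\sigma_r$. Using (7), $x\le\bar x$ and $o\le C\sigma n$, we obtain
$$
x^+\le\Big(C\theta+\frac C{C_2}\Big)x+\frac{Co}{C_2\sqrt{nk}}\le\frac x2+\frac\sigma{\sqrt p}.
$$

The bound $x\le\bar x$ is preserved, and the final error satisfies $x\le3\sigma/\sqrt p$. This gives the Frobenius bound. By (20) and (22),
$$
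\|\widehat X-X^\circ\|_\infty\le\sqrt{2d}\,x+\zeta y\le C\sigma\sqrt{k/(np)}.
$$
The remaining assertions follow as in Appendix C. ∎

## E Lower Bounds: Proof of Theorem 3

**(a)** The pairs of attack indicators and observations are independent across entries. The detector maximizing $\Pr(\widehat S=S)$ therefore compares each observed $(M-X_0)_{ij}$ with one deterministic threshold $t$.

If $t\le(1-\gamma)h_0$, the expected number of false alarms is at least
$$
\tfrac N2\Pr\big(\mathcal N(0,1)>(1-\gamma)\sqrt{2\log N}\big)\to\infty.
$$
Otherwise the expected number of missed attacks is at least
$$
s\Pr\big(\mathcal N(0,1)>(1-\gamma)\sqrt{2\log s}\big)\to\infty.
$$
Both counts are binomial, so an error occurs with probability tending to one.

**(b)** We hide the sign of a small block of $X_0$. Take $\sigma=1$ and put
$$
w=k/64,\qquad m=\lfloor p^{-1/2}\rfloor,\qquad n_1=\lfloor n/3\rfloor,\qquad b=\epsilon/(2w).
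$$
Choose $\vartheta\in\{\pm1\}$ and $x,y\in\{\pm1\}^{n_1}$ independently and uniformly. Let
$$
u=(\sqrt w\,\mathbf1_m,\vartheta x,0),\qquad v=(\sqrt w\,\mathbf1_m,\vartheta y,0),\qquad X_0=\vartheta b\,uv^\top.
$$
The $m\times m$ corner has entries $\vartheta\epsilon/2$. The two side blocks have entries $b\sqrt w\,x_i$ and $b\sqrt w\,y_j$. The central block is $\vartheta b\,xy^\top$. We remove all attacks outside the corner, which can only help the detector.

*The data outside the corner reveal little about $\vartheta$.* Given the side blocks, the coordinates of $x$ and $y$ are independent. Denote their mean vectors by $\bar x$ and $\bar y$.

If $j$ side entries involving $x_i$ are observed, put $t=b^2wj$. Then $\bar x_i$ is the hyperbolic tangent of a variable with second moment $t+t^2$. Hence its conditional second moment is at most $\min(1,t+t^2)\le2t$. By Markov's inequality, with probability at least $7/8$,
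$$
\|\bar x\|^2+\|\bar y\|^2\le32b^2wmpn.\tag{23}
$$

Compare the conditional law of the central block with the law whose observed entries are independent draws from $\frac12\mathcal N(b,1)+\frac12\mathcal N(-b,1)$. The likelihood ratio is
$$
\mathbb E_{x,y}\prod_{ij\text{ observed}}\big(1+\vartheta x_iy_j\tanh(bM_{ij})\big).
$$
Under the reference law, $\tanh(bM_{ij})$ has mean zero and second moment $\varrho\le2b^2$. With independent conditional copies $x',y'$, we obtain
$$
1+\chi^2=\mathbb E\prod_{ij}(1+p\varrho\,x_ix_i'y_jy_j')\le\mathbb E\exp\big(p\varrho\langle x,x'\rangle\langle y,y'\rangle\big).
$$
Write $\langle x,x'\rangle=\|\bar x\|^2+\zeta_1$ and $\langle y,y'\rangle=\|\bar y\|^2+\zeta_2$. Their product is at most $\|\bar x\|^4+\|\bar y\|^4+\zeta_1^2+\zeta_2^2$. By Hoeffding's lemma, $\zeta_1,\zeta_2$ are independent and sub-Gaussian with variance proxy $n$. On the event (23), it follows that
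$$
1+\chi^2\le\frac{\exp(Cb^6w^2p^2n^2)}{1-4pb^2n}.
$$
The assumptions on $\epsilon$ and $k$ make both $b^6w^2p^2n^2$ and $pb^2n$ small, so $\chi^2\le1/16$.

For either sign, the law of the data outside the corner is thus within total variation $1/4$ of a common law. The two laws are within $1/2$ of each other.

*The corner is ambiguous.* Exactly one corner entry is observed with probability $m^2p(1-p)^{m^2-1}\ge1/(4e)$. That entry has law $\mathcal N(\epsilon/2,1)$ in each of two cases:

- $\vartheta=1$ and the entry is clean;
- $\vartheta=-1$ and the entry is attacked by $+\epsilon$.

The conditional error probabilities in these two cases sum to at least $1/2$. The average error probability is therefore at least $q/(32e)>q/100$.

*Enforcing (3).* Put $\beta=mw/n_1\le1$, and let
$$
u'=\big(\sqrt w\,\mathbf1_m,\ -\beta\vartheta x,\ \sqrt{1-\beta^2}\,\mathbf1_{n_1},\ 0\big).
$$
Define $v'$ in the same way from $y$. Then $u'\perp u$ and $v'\perp v$, and all four vectors have squared norm $mw+n_1\ge n/4$.

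Replace $X_0$ by $\vartheta(b\,uv^\top-b'u'v'^\top)$ with $b'>0$. Its leverage is at most $8w/n$, and
$$
UV^\top=\frac{\vartheta(uv^\top-u'v'^\top)}{mw+n_1}.
$$
The corner of this matrix vanishes, and its other entries have magnitude at most $8\sqrt w/n=\sqrt k/n$. Thus (2) and (3) hold.

As $b'\to0$, the laws of the data converge in total variation to those considered above. For small $b'$, the average error still exceeds $q/100$ and $\|X_0\|_\infty\le\epsilon$. Some choice of $(\vartheta,x,y)$ has at least this error. ∎
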